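\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{A short proof of non-invasive stabilization near Hopf points in $O_4$-symmetrically coupled Van der Pol oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balanov, Hooton, Krawcewicz and Rachinskii showed that an equivariant Pyragas control stabilizes small periodic solutions of ten symmetry types in a cube of Van der Pol oscillators, provided that the positive coupling and control strengths lie in explicit domains. We give a short proof of their two stabilization theorems, with the same domains, which treats the ten types together. Taking the real part of the characteristic equation disposes of all linear modes but one, and the open mapping theorem disposes of that one. A single Fourier coefficient of the variational equation then gives the critical Floquet exponent. No bifurcation theorem, transversality condition or prior knowledge of the direction of branching is needed.
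\end{abstract}

\end{frontmatter}

\section{Introduction}

The feedback of Pyragas \cite{Pyr} compares the present state of a system with its state one period earlier. It vanishes on the targeted periodic solution, so it can change the stability of this solution without moving it. In a symmetric system, the target may satisfy a relation $hx(t-\theta T)=x(t)$, where $h$ is a matrix from the symmetry group and $\theta T$ is a fraction of the period. The difference of the two sides can then serve as a feedback which also distinguishes between patterns of equal period. Controls of this kind were studied near Hopf points in \cite{FFHS,PBS,Sch}. Later, Verduyn Lunel and de Wolff \cite{VdW} compared the Floquet and bifurcation approaches for a single Landau oscillator, and de Wolff \cite{dW} obtained, for a different feedback from the one below, a stabilization criterion valid away from bifurcation points.

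The work closest to ours is that of Balanov, Hooton, Krawcewicz and Rachinskii \cite{BHKR}. They consider eight Van der Pol oscillators coupled along the edges of a cube and average the feedback over all symmetries with the same $\theta$. For ten of the eleven unstable symmetry types in their list, they find explicit parameter domains in which small periodic solutions become stable. Their proof follows the scheme of \cite{FFHS} and appeals to exchange of stability at a Hopf point. It has three parts:
\begin{itemize}
\item[(i)] the characteristic equations are computed type by type, and their roots are followed from small gains by a zero exclusion argument;
\item[(ii)] transversality is verified with the period as a second bifurcation parameter;
\item[(iii)] the branches are shown to be supercritical in four cases, by means of reduced systems and asymptotic expansions.
\end{itemize}

In this paper, we prove the same stabilization theorems by a shorter route. In place of (i), we write each characteristic factor as a sum of three terms. With one exception, the signs of their real parts locate all roots in the closed right half-plane at once. Parts (ii) and (iii), together with the exchange of stability theorem, are replaced by one identity, equation \eqref{key}. Its second component gives the direction of branching, and its first component gives the critical Floquet exponent. We quote only basic linear spectral theory and the principle of linearized stability.

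The theorems, the controls and the boundary curve \eqref{curve} are those of \cite{BHKR}, where the linearization is also diagonalized. Our tools have classical origins. The sign argument is the positive real property of passive circuits \cite{Bru}; on the imaginary axis, it amounts to a comparison of moduli made in \cite{BHKR}. The triangular form for the two small Floquet exponents is familiar from proofs of the Hopf theorem \cite{CR}, and projection onto the first harmonic is the method of harmonic balance \cite{All}.

Section \ref{uncontrolled} describes the system and its symmetries, and Section \ref{results} states the theorems. They are proved in Section \ref{proofs}, which is followed by brief conclusions. The Appendix matches our description of the groups with that of \cite{BHKR}.

\section{Uncontrolled system}\label{uncontrolled}

We identify $W=\mathbb R^8$ with the space of functions of a vertex $\xi\in\{\pm1\}^3$ of the cube. Products of such functions are taken pointwise. The system is
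\begin{equation}\label{vdp}
\ddot x=f(\alpha,a,x,\dot x):=(\alpha-x^2)\dot x-x-aL\dot x,
\end{equation}
where $a>0$ is the coupling strength and $(Lx)(\xi)=\frac12\sum_{\eta}(x(\xi)-x(\eta))$, with $\eta$ running over the three neighbors of $\xi$. Let $W_j$, $0\le j\le3$, be the span of the products of $j$ distinct coordinates $\xi_m$. Such a product changes sign along exactly $j$ of the edges at each vertex, so $L=jI$ on $W_j$.

System \eqref{vdp} is equivariant under the group $\mathbb Z_2\times O_4$ of orthogonal matrices generated by $-I$ and the symmetries of the cube. We shall use the elements
\begin{align*}
(Jx)(\xi)&=x(-\xi), & (R_2x)(\xi)&=x(-\xi_2,-\xi_1,-\xi_3),\\
(R_3x)(\xi)&=x(\xi_2,\xi_3,\xi_1), & (R_4x)(\xi)&=x(\xi_2,-\xi_1,\xi_3).
\end{align*}
Given a subgroup $H$ and a homomorphism $\varphi:H\to\mathbb R/\mathbb Z$, a $T$-periodic function has \emph{symmetry} $H^\varphi$ if
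\begin{equation}\label{symm}
hx(t-\varphi(h)T)=x(t)\qquad\text{for all } h\in H.
\end{equation}
The pair $H^\varphi$ is determined by $\ker\varphi$ and one element $h_0$ with the least positive phase $t_0=\varphi(h_0)$. Table \ref{types} gives these data for the ten types in question. Conjugate groups are reduced to the listed ones by a change of variables $x\mapsto hx$.

\begin{table}[ht]
\caption{Symmetry types. The group $\ker\varphi$ is generated by the matrices in the third column together with $J$ (types marked $+$) or $-J$ (types marked $-$).}\label{types}
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$H^\varphi$ & $k$ & Generators & $h_0$ & $t_0$ & Fixed space $F$ of $\ker\varphi$\\
\hline
${}^-D_4^z$ & 1 & $R_4,\ -R_2$ & $-I$ & $1/2$ & $\langle\xi_3\rangle$\\
${}^-D_3^z$ & 1 & $R_3,\ -R_2$ & $-I$ & $1/2$ & $\langle\xi_1+\xi_2+\xi_3,\ \xi_1\xi_2\xi_3\rangle$\\
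${}^-D_2^d$ & 1 & $-R_4^2,\ R_2$ & $-I$ & $1/2$ & $\langle\xi_1-\xi_2\rangle$\\
${}^+D_4^d$ & 2 & $-R_4,\ R_2$ & $-I$ & $1/2$ & $\langle\xi_1\xi_2\rangle$\\
${}^+D_2^d$ & 2 & $-R_4^2,\ R_2$ & $-I$ & $1/2$ & $\langle(\xi_1+\xi_2)\xi_3\rangle$\\
${}^-S_4^-$ & 3 & $-R_4,\ R_3$ & $-I$ & $1/2$ & $\langle\xi_1\xi_2\xi_3\rangle$\\
\hline
${}^-\mathbb Z_4^c$ & 1 & $-R_4^2$ & $R_4$ & $1/4$ & $\langle\xi_1,\ \xi_2\rangle$\\
${}^+\mathbb Z_4^c$ & 2 & $-R_4^2$ & $R_4$ & $1/4$ & $\langle\xi_1\xi_3,\ \xi_2\xi_3\rangle$\\
${}^-\mathbb Z_3^t$ & 1 & none & $-R_3$ & $1/6$ & $W_1\oplus W_3$\\
${}^+\mathbb Z_3^t$ & 2 & none & $-R_3$ & $1/6$ & $W_0\oplus W_2$\\
\hline
\end{tabular}
\end{center}
\end{table}

The last column is read off from the action on monomials. Indeed, $J=(-1)^jI$ on $W_j$, and $R_2$ is $J$ followed by the exchange of $\xi_1$ and $\xi_2$. The matrix $R_3$ fixes $W_0\oplus W_3$ and cyclically permutes the three monomials in each of $W_1$ and $W_2$. Finally, $R_4$ fixes $1$ and $\xi_3$, negates $\xi_1\xi_2$ and $\xi_1\xi_2\xi_3$, and is a quarter turn on both $\langle\xi_1,\xi_2\rangle$ and $\langle\xi_1\xi_3,\xi_2\xi_3\rangle$.

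At $\alpha_o=ka$, the linearization of \eqref{vdp} on $W_k$ is $\ddot x+x=0$. By a \emph{branch} bifurcating at $\alpha_o$ we mean a family of non-constant $T_\alpha$-periodic solutions $x_\alpha^*$ of \eqref{vdp}, defined for $\alpha$ on one side of $\alpha_o$, such that
\begin{equation}\label{branch}
\max_t\big(|x^*_\alpha(t)|+|\dot x^*_\alpha(t)|\big)\to0,\qquad T_\alpha\to2\pi\qquad\text{as }\alpha\to\alpha_o .
\end{equation}
As in \cite{BHKR}, the branch is part of the hypothesis of the theorems. We prescribe neither the side nor any regularity in $\alpha$.

\section{Main results}\label{results}

The next two statements are Theorems 3.1 and 3.2 of \cite{BHKR}. In both, $k$ and $t_0$ are taken from Table \ref{types}, and \emph{stable} means orbitally asymptotically stable. For a value $\theta\in[0,1)$ of $\varphi$, put
\[
Q_\theta=\frac1{|\ker\varphi|}\sum_{\varphi(h)=\theta}h .
\]

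\begin{theorem}\label{thmA}
Let $H^\varphi$ be one of ${}^-D_4^z$, ${}^-D_3^z$, ${}^-D_2^d$, ${}^+D_4^d$, ${}^+D_2^d$, ${}^-S_4^-$, and let $b>ka>0$. Any branch $x_\alpha^*$ with symmetry $H^\varphi$ bifurcating at $\alpha_o=ka$ lies on the side $\alpha>\alpha_o$. Moreover, for all $\alpha$ in some interval $(\alpha_o,\alpha^*)$, $\alpha^*=\alpha^*(a,b)$, the function $x_\alpha^*$ is a stable solution of
\[
\ddot x=f(\alpha,a,x,\dot x)+b\big(Q_0\dot x(t)-\dot x(t)\big).
\]
\end{theorem}

\begin{theorem}\label{thmB}
Assume either that $H^\varphi$ is one of ${}^-\mathbb Z_4^c$, ${}^+\mathbb Z_4^c$, ${}^-\mathbb Z_3^t$ and $b>ka>0$, or that $H^\varphi={}^+\mathbb Z_3^t$, $b>0$ and $0<a<\psi(b)$, with $\psi$ as in Remark \ref{psi}. Then the conclusions of Theorem \ref{thmA} hold for the equation
\[
\ddot x=f(\alpha,a,x,\dot x)+b\big(Q_{t_0}\dot x(t-t_0T_\alpha)-\dot x(t)\big).
\]
\end{theorem}

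\begin{remark}\label{psi}
For $1\le s<3$, let
\begin{equation}\label{curve}
\gamma_2(s)=\frac{s-1/s}{\sin(\pi s/3)},\qquad
\gamma_1(s)=\frac{1+\cos(\pi s/3)}2\,\gamma_2(s).
\end{equation}
The function $\gamma_2$ is the product of the non-negative increasing functions $1-s^{-2}$ and $s/\sin(\pi s/3)$, so it is an increasing bijection of $[1,3)$ onto $[0,\infty)$. We set $\psi=\gamma_1\circ\gamma_2^{-1}$. Note that $\psi(b)\le b$.
\end{remark}

\section{Proofs}\label{proofs}

We prove the two theorems together. Take $\theta=0$ for the first and $\theta=t_0$ for the second, and write $Q=Q_\theta$ and $\tau=2\pi\theta$. By \eqref{symm}, the control vanishes on $x_\alpha^*$.

Second order equations are regarded as systems for $(x,\dot x)$ in the phase space $C([-\tau,0],\mathbb R^{16})$, which is $\mathbb R^{16}$ if $\tau=0$. We use three textbook facts.
\begin{itemize}
\item[(F1)] The time-$2\pi$ map of a system $\dot X=A_0X(t)+A_1X(t-\tau)$ with constant coefficients and $0\le\tau\le2\pi$ is compact. Its non-zero eigenvalues, counted with algebraic multiplicity, are the numbers $e^{2\pi\lambda}$, where $\lambda$ runs over the zeros of $\det(\lambda I-A_0-e^{-\lambda\tau}A_1)$, counted with their orders \cite[Ch.~IV]{DGVW}, \cite[Ch.~7]{HV}.
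\item[(F2)] If bounded operators $M$ tend to $M_0$ in norm, then their spectra eventually lie in any given neighborhood of the spectrum of $M_0$. The spectral projections defined by a fixed circle in the resolvent set of $M_0$ converge in norm, and so eventually have the same rank as their limit \cite[Ch.~IV, \S3]{Kato}.
\item[(F3)] A periodic solution of a smooth autonomous retarded equation is stable if its Floquet multiplier $1$ is algebraically simple and all other multipliers have modulus less than $1$ \cite[Ch.~XIV]{DGVW}, \cite[Ch.~10]{HV}.
\end{itemize}

\subsection{The spectrum at the bifurcation point}

The matrix $Q_0$ is the orthogonal projection onto $F$, and $Q_{t_0}=h_0Q_0=Q_0h_0$ because $\ker\varphi$ is normal in $H$. Thus $Q$ is an isometry of $F$ and vanishes on $F^\perp$. It also commutes with $L$. Hence $\mathbb C^8$ has an orthonormal basis of common eigenvectors of $L$ and $Q$, with eigenvalue pairs $(j,\mu)$, where $\mu=0$ or $|\mu|=1$. Table \ref{types} enters the proof only through the following two observations.
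\begin{itemize}
\item[(P1)] The pair $(k,e^{i\tau})$ occurs exactly once. Indeed, the list of eigenvalues of $Q$ on $F\cap W_k$ is $\{1\}$ for the first six types, $\{i,-i\}$ for ${}^\pm\mathbb Z_4^c$, and $\{-1,e^{i\pi/3},e^{-i\pi/3}\}$ for ${}^\pm\mathbb Z_3^t$.
\item[(P2)] If $j<k$, then $\mu=0$. The only exception is the pair $(0,-1)$, which belongs to the line $W_0$ for the type ${}^+\mathbb Z_3^t$.
\end{itemize}

\begin{lemma}\label{spectrum}
Under the hypotheses of either theorem, the only characteristic roots of
\begin{equation}\label{lin}
\ddot y+y+(aL-\alpha_o+b)\dot y-bQ\dot y(t-\tau)=0
\end{equation}
with $\re\lambda\ge0$ are $\pm i$, and they are simple.
\end{lemma}

\begin{proof}
Zero is not a root. For $\lambda\ne0$, the characteristic determinant is the product, over the eight pairs $(j,\mu)$, of the factors $\lambda\chi(\lambda)$, where
\begin{equation}\label{chi}
\chi(\lambda)=\big(\lambda+\lambda^{-1}\big)+(j-k)a+b\big(1-\mu e^{-\lambda\tau}\big).
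\end{equation}
Let $\re\lambda\ge0$. Then $\re(\lambda+\lambda^{-1})=(1+|\lambda|^{-2})\re\lambda\ge0$.

\smallskip
{\bf Case 1:} $\mu=0$. Here $\re\chi\ge(j-k)a+b>0$. The last inequality is clear when $b>ka$. For ${}^+\mathbb Z_3^t$, it holds because $j\ge1$, $k=2$ and $a<\psi(b)\le b$.

\smallskip
{\bf Case 2:} $|\mu|=1$ and $j\ge k$. All three terms of \eqref{chi} have non-negative real parts, so at a zero of $\chi$ these real parts vanish. As $|\mu e^{-\lambda\tau}|\le1$, this forces $j=k$ and $\mu e^{-\lambda\tau}=1$. Then $\lambda+\lambda^{-1}=0$, that is, $\lambda=\pm i$ and $\mu=e^{\pm i\tau}$. By (P1), exactly one factor vanishes at $i$, and for it $\chi'(i)=2+b\tau\ne0$. So $i$ is a simple root, and by conjugation so is $-i$.

\smallskip
{\bf Case 3:} the exceptional pair in (P2). Now $\chi=G-2a$, where
\[
G(\lambda)=\lambda+\lambda^{-1}+b\big(1+e^{-\pi\lambda/3}\big).
\]
It suffices to show that the least real value of $G$ in the closed right half-plane is $2\psi(b)$. A least real value exists, because $G(1)$ is real, $\re G\ge0$, and $|G|\to\infty$ as $\lambda\to0$ or $\lambda\to\infty$. By the open mapping theorem, it is attained on the boundary, at a point $i\sigma$. By conjugation, we may take $\sigma>0$. The condition that $G(i\sigma)$ be real, and the resulting value, are
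\[
\sigma-1/\sigma=b\sin(\pi\sigma/3),\qquad G(i\sigma)=b\big(1+\cos(\pi\sigma/3)\big).
\]
The only solution of the first equation in $(0,3]$ is $s=\gamma_2^{-1}(b)$, and $G(is)=2\psi(b)$. If there is a solution $\sigma>3$, then $b>8/3>\gamma_2(3/2)$, so $s>3/2$ and $\cos(\pi s/3)<0$. Also $\sin(\pi\sigma/3)>\sin(\pi s/3)>0$, since $\sigma-1/\sigma>s-1/s$. Therefore $|\cos(\pi\sigma/3)|<-\cos(\pi s/3)$, which gives $G(i\sigma)>G(is)$.
\end{proof}

\subsection{Proof of Theorems \ref{thmA} and \ref{thmB}}

Let $v$ be the unit eigenvector in (P1). Since the eigenbasis is orthonormal, the conjugate transpose $v^*$ satisfies $v^*L=kv^*$ and $v^*Q=e^{i\tau}v^*$. Define
\[
u(t)=ve^{it}+\bar ve^{-it},\qquad g=\sum_\xi|v(\xi)|^4>0,\qquad
\ell(y)=\frac1{2\pi}\int_0^{2\pi}e^{-it}v^*y(t)\,dt,
\]
where $\ell$ is applied to matrix functions column by column. The functions $u$ and $\dot u$ solve \eqref{lin}. Expanding $u^3$ and using $u^2\dot u=\frac13\frac d{dt}u^3$, we find
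\begin{equation}\label{moments}
\ell(u)=1,\qquad\ell(\dot u)=i,\qquad\ell(u^3)=3g,\qquad\ell(u^2\dot u)=ig.
\end{equation}

Put $\omega=2\pi/T_\alpha$ and $x(t)=x_\alpha^*(t/\omega)$. In the new time, the period is $2\pi$ and the delay is the constant $\tau$. Choose the origin of time so that $r:=\ell(x)$ is real and non-negative. The variational equation of the controlled system along $x$ is
\begin{equation}\label{var}
\omega^2\ddot y+y+\omega\Big[(aL-\alpha+b)\dot y-bQ\dot y(t-\tau)+\frac d{dt}(x^2y)\Big]=0.
\end{equation}
Below, $\alpha$ is close to $\alpha_o$, all limits are taken as $\alpha\to\alpha_o$, and functions converge uniformly on bounded time intervals.

\medskip
{\bf Step 1: only one multiplier is in doubt.} By \eqref{branch}, the coefficients of \eqref{var} tend uniformly to those of \eqref{lin}. By Gronwall's inequality, the solution operators converge in norm. In particular, the monodromy operator $M$ of \eqref{var} tends to the time-$2\pi$ map $M_0$ of \eqref{lin}. By Lemma \ref{spectrum} and (F1), the eigenvalue $1$ of $M_0$ has algebraic multiplicity two, with eigensolutions $u$ and $\dot u$, and the rest of the spectrum lies in a disk $|z|\le\rho<1$.

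By (F2), $M$ has two eigenvalues near $1$, counted with multiplicity, and the rest of its spectrum lies inside the unit circle. The real solutions of \eqref{var} belonging to these two eigenvalues form a plane $E$, which has a basis tending to $u,\dot u$. By \eqref{moments}, the real-linear map $\ell:E\to\mathbb C$ is therefore bijective, and the preimages $y_1,y_2$ of $1,i$ tend to $u,\dot u$.

The non-zero periodic solution $\dot x$ of \eqref{var} lies in $E$, and $\ell(\dot x)=ir$. Hence $\dot x=ry_2$ and $r>0$. Integrating \eqref{vdp} over a period shows that $x$ has zero mean, so
\begin{equation}\label{shape}
x=r\big(u+o(1)\big).
\end{equation}

Let $Y=(y_1,y_2)$. Then $Y(t+2\pi)=Y(t)N$, where the real $2\times2$ matrix $N$ tends to $I$. Since $y_2$ is periodic, $N$ fixes the second basis vector. The power series for the logarithm gives
\[
N=e^{2\pi B},\qquad B=\begin{pmatrix}\kappa&0\\ \nu&0\end{pmatrix}\to0,\qquad\kappa,\nu\in\mathbb R.
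\]
The two multipliers near $1$ are thus $1$ and $e^{2\pi\kappa}$. By (F3), stability will follow from $\kappa<0$.

\medskip
{\bf Step 2: the first harmonic.} Write $Y(t)=Z(t)e^{tB}$, so that $Z$ is $2\pi$-periodic and tends to $(u,\dot u)$. Substitute this into \eqref{var}, cancel $e^{tB}$ and apply $\ell$. Differentiation becomes right multiplication by $\Lambda=iI+B$, the delay becomes right multiplication by $e^{-\tau\Lambda}$, and $L$, $Q$ become the scalars $k$, $e^{i\tau}$. Multiplying on the right by $(\omega\Lambda)^{-1}$, we obtain the exact identity
\begin{equation}\label{key}
\ell(Z)\,\delta(B)=-\ell(x^2Z),
\end{equation}
where
\[
\delta(z)=\omega(i+z)+\frac1{\omega(i+z)}-(\alpha-\alpha_o)+b\big(1-e^{-\tau z}\big).
\]
By \eqref{moments} and \eqref{shape},
\[
\ell(Z)=(1,\,i)+o(1),\qquad\ell(x^2Z)=gr^2\big((3,\,i)+o(1)\big).
\]
The functions $\delta$ are analytic and uniformly bounded for $|z|\le1/2$, and $\delta'(0)=\omega+\omega^{-1}+b\tau$. Since $B^2=\kappa B$, the Taylor series gives
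\[
\delta(B)=\delta(0)I+mB,\qquad m=\delta'(0)+O(\kappa)\to2+b\tau .
\]

The second column of $B$ is zero, so the second component of \eqref{key} reads $\delta(0)=-gr^2(1+o(1))$. Its real part is
\begin{equation}\label{direction}
\alpha-\alpha_o=gr^2\big(1+o(1)\big)>0 .
\end{equation}
Because $\kappa$ and $\nu$ are real, the first entry of $\ell(Z)B$ is $(\kappa+i\nu)(1+o(1))$. Hence the first component of \eqref{key} reads
\begin{align*}
m(\kappa+i\nu)\big(1+o(1)\big)&=-3gr^2\big(1+o(1)\big)-\delta(0)\big(1+o(1)\big)\\
&=-2gr^2\big(1+o(1)\big).
\end{align*}
Solving for $\kappa+i\nu$ and taking the real part, we conclude that
\begin{equation}\label{exponent}
\kappa=-\frac{2gr^2}{2+b\tau}\big(1+o(1)\big)<0 .
\end{equation}
Inequalities \eqref{direction} and \eqref{exponent} prove both theorems. \qed

\section{Conclusions}

The stabilization theorems of \cite{BHKR} come down to two signs. The averaged velocity feedback adds a term with non-negative real part to each function \eqref{chi}, and this settles every mode except the synchronous one for ${}^+\mathbb Z_3^t$. The cubic damping enters only through the positive number $g$, whatever the symmetry type. The argument also gives the rate of attraction: by \eqref{direction} and \eqref{exponent}, under the hypotheses of either theorem the leading non-trivial Floquet exponent is asymptotic to $-(\alpha-\alpha_o)/(1+\pi\theta b)$ as $\alpha\to\alpha_o$. The remaining unstable type ${}^+D_3$ is excluded from the theorems of \cite{BHKR} and is not treated here.

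\section{Appendix}

To recover the notation of \cite{BHKR}, give the labels $1,2,3,4$ to the vertices $(1,1,1)$, $(-1,1,1)$, $(-1,-1,1)$, $(1,-1,1)$, and the labels $5,6,7,8$ to the same points with $\xi_3=-1$. The interaction matrix of \cite{BHKR} is then $\mathcal B=-2L$, and our matrices represent the permutations
\begin{align*}
J&=(17)(28)(35)(46), & R_2&=(17)(26)(35)(48),\\
R_3&=(245)(386), & R_4&=(1234)(5678).
\end{align*}
Written as a set of pairs $(h,\varphi(h))$, the group ${}^\pm\Gamma$ of \cite{BHKR} is generated by $(\pm J,0)$, $(-I,1/2)$ and the following generators of $\Gamma$:
\begin{align*}
D_4^z&:\ (R_4,0),\ (R_2,1/2); & D_3^z&:\ (R_3,0),\ (R_2,1/2);\\
D_4^d&:\ (R_4,1/2),\ (R_2,0); & D_2^d&:\ (R_4^2,1/2),\ (R_2,0);\\
S_4^-&:\ (R_4,1/2),\ (R_3,0); & \mathbb Z_4^c&:\ (R_4,1/4);\qquad\mathbb Z_3^t:\ (R_3,2/3).
\end{align*}
For the first five groups $\Gamma$, negating each generator of phase $1/2$ produces generators of $\ker\varphi$. For ${}^\pm\mathbb Z_4^c$, we have $|H|=16$ and $|\varphi(H)|=4$, so $\ker\varphi$ is generated by $\pm J$ and $-R_4^2$. For ${}^\pm\mathbb Z_3^t$, we have $|H|=12$ and $|\varphi(H)|=6$, so $\ker\varphi$ is generated by $\pm J$, and $\varphi(-R_3)=1/6$. These are the data in Table \ref{types}. The sets ${}_0H^\varphi$ and ${}_1H^\varphi$ over which the controls are averaged in \cite{BHKR} are $\varphi^{-1}(0)$ and $\varphi^{-1}(t_0)$.

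\end{document}
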